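\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\proof}{\noindent{\bf Proof}. }
\newcommand{\qed}{~\hfill$\square$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sign}{\operatorname{sign}}

\title{\textbf{Topological relaxation of optimal control problems with switching constraints}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Discretizing a switching control problem with step size $h$ yields a mathematical program with switching constraints (MPSC), which may have exponentially many W-stationary points. We compare its lower level sets with those of the relaxed problem in continuous time. The controls are bounded and act through finitely many continuous functions. The dynamics may be nonlinear and the objective nonconvex. Suppose that the discretization is accurate to first order and that the relaxed objective is Lipschitz in a negative Sobolev norm of order $r$. We prove that the two families of lower level sets are homotopy-equivalent up to a level shift $O(h^{r/(r+1)})$. Lipschitz data give $r=1$, and smooth problems with additive control give $r=2$. In homological degree $j$ a shift $O((j+1)h)$ suffices. For every $r$, one fixed problem with a penalized state constraint attains the first bound, and also the second one for $1\le j\le h^{-1/(r+1)}$. Thus, optimal values converge at first order, but in general the global structure does not. Even an indefinite linear-quadratic problem requires a shift of order at least $h^{2/3}$. Under nondegeneracy, the W-stationary points cancel in pairs within twice the shift, except for those that correspond to topological features of the relaxed problem.
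\end{abstract}

\section{Introduction}

Our subject is the optimal control problem
\begin{equation}\label{eq:ocp}
\min\ \Phi(y)\quad\mbox{s.t.}\quad \dot y=b(t,y)+B(t,y)\,\varphi(u),\quad y(0)=y_0,\quad u(t)\in U
\end{equation}
on the time interval $[0,1]$, with
\[
U=\left\{u\in[-1,1]^{2k}\ \middle|\ u_{2i-1}\cdot u_{2i}=0,\ i=1,\ldots,k\right\}.
\]
The mapping $\varphi:U\to\R^m$ is continuous, so that any polynomial dependence on the control is admitted. Running costs are written as additional states. The functional $\Phi$ may depend on the whole trajectory; for instance, it may penalize a state constraint. Controls that are constant on $N$ steps of length $h=1/N$ turn (\ref{eq:ocp}) into a mathematical program with $kN$ switching constraints:
\begin{equation}\label{eq:mpsc}
\mbox{MPSC}:\quad\min\ f(u)\quad\mbox{s.t.}\quad u=(u^1,\ldots,u^N)\in M=U^N .
\end{equation}
Such discretizations were a main reason for introducing MPSC, see \cite{mehlitz,kms}.

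Shikhman \cite{shikhman} developed Morse theory for MPSC. He showed that the lower level sets $M^a=\{u\in M\,|\,f(u)\le a\}$ change only at W-stationary levels, and that a nondegenerate W-stationary point contributes one cell. The dimension of this cell, the W-index, is the sum of the quadratic index and the number of bi-active switching constraints. In (\ref{eq:mpsc}), however, there can be $3^N$ such points even in the simplest cases, see Example \ref{ex:cube}. Which part of this structure belongs to the control problem, and which part is produced by the mesh?

We answer this question by a comparison with the relaxed problem
\begin{equation}\label{eq:rel}
\min\ J(w)\quad\mbox{s.t.}\quad w\in\RR=\{w:[0,1]\to K\mbox{ measurable}\},
\end{equation}
where $K$ is the convex hull of $\varphi(U)$, and $J(w)$ is the value of $\Phi$ when $w$ takes the place of $\varphi(u)$ in (\ref{eq:ocp}). The set $\RR$ is convex, but $J$ need not be. Its lower level sets $\RR^a$ may have homology in arbitrarily high degrees. We say that the problem has order $r$ if $J$ is Lipschitz in a negative Sobolev norm of order $r$ and $f$ is accurate up to $O(h)$, see Definition \ref{def:order}. Bounded Lipschitz dynamics with a Lipschitz objective have order one. Smooth problems in which the control enters additively have order two.

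Our main result is a {\bf topological relaxation theorem}. For a problem of order $r$, the families $M^a$ and $\RR^a$ are homotopy-equivalent up to a level shift
\[
O\big(h^{r/(r+1)}\big),
\]
see Theorem \ref{thm:main}. If only homology in degree $j$ is considered, then the shift $O((j+1)h)$ suffices, see Theorem \ref{thm:degree}. In particular, mountain pass levels converge at first order. Assume further that the W-stationary points are nondegenerate and have different values. Then all of them except the global minimizer form pairs with consecutive W-indices. Only boundedly many pairs have a gap above a given threshold as $h\to0$, and these pairs approximate features of the relaxed problem, see Theorem \ref{thm:pairs}.

Next, we prove that {\bf these rates are sharp}. For each $r$ we give a single obstacle problem of order $r$ which, in every degree $j\ge1$, requires a shift of order at least $\min\{jh,j^{-r}\}$, see Theorem \ref{thm:sharp}. The reason is suggested by the formula for the W-index. Relaxed controls can mix the branches of $U$ for free. On the mesh, a cell of dimension $j$ may need $j$ bi-active steps, and each of them costs an amount of order $h$. On the other hand, a relaxed homology class of degree $j$ can persist over a level range of order $j^{-r}$. The two quantities balance at $j\approx h^{-1/(r+1)}$. The loss of first order is not caused by nonsmoothness alone: Theorem \ref{thm:qp} gives a linear-quadratic problem of order one which requires a shift of order at least $h^{2/3}$. We do not determine the best exponent within the smaller class of smooth problems with only integral and terminal costs.

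The closest earlier results concern single controls or are qualitative. Sum-up rounding approximates each relaxed trajectory up to $O(h)$, and hence also the optimal value, see \cite{sbd} and, for partial differential equations, \cite{hs}. This rounding is discontinuous, and we show that in general every continuous rounding has an error of order at least $\sqrt h$, see Corollary \ref{cor:round}. Continuous versions of the Filippov--Wa\.zewski relaxation theorem \cite{fr} work in continuous time and involve no mesh. The decay of barriers between minimizers, which concerns degree zero, has been studied for wide neural networks \cite{fb,baturin}. Our constructions use the rounding argument of \cite{bg} and a discrete form of the splicing technique of \cite{ac}. Level shifts are measured as in \cite{flm,cdgo}.

Section 2 introduces the order of a problem, together with rounding and splicing. Section 3 proves the relaxation theorems and applies them to W-stationary points. The lower bounds are derived in Section 4.

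Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|_\infty$ the supremum norm, and $\chi_s$ the indicator function of $[0,s]$. By $H_j$ we mean singular homology with coefficients in an arbitrary fixed field. The dimension of a compact metric space is its covering dimension.

\section{Notations and auxiliary results}

Fix an upper bound $\Delta>0$ for the diameter of $K$, and let $T_n=[(n-1)h,nh)$. A discrete control $u\in M$ defines the relaxed control $\iota u\in\RR$ which equals $\varphi(u^n)$ on $T_n$. For a bounded measurable $\eta:[0,1]\to\R^m$ and an integer $r\ge1$ we write
\[
I\eta(t)=\int_0^t\eta(\tau)\,d\tau,\qquad
\|\eta\|_{-r}=\|I^r\eta\|_\infty+\sum_{i=1}^{r-1}|I^i\eta(1)| .
\]
Directly from the definition,
\begin{equation}\label{eq:norms}
\|\eta\|_{-r}\le r\|\eta\|_{-1},\qquad \|\chi_s\eta\|_{-1}\le\|\eta\|_{-1}.
\end{equation}
We equip $\RR$ with the metric given by $\|\cdot\|_{-1}$. It induces the weak $L^2$-topology, so $\RR$ is compact. The mapping $\iota$ is continuous.

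\begin{definition}[Order]\label{def:order}
The problems (\ref{eq:mpsc}), (\ref{eq:rel}) have order $r$, with constant $L>0$, if $f$ is continuous and
\[
|J(\tilde w)-J(w)|\le L\|\tilde w-w\|_{-r},\qquad |f(u)-J(\iota u)|\le Lh
\]
hold for all $w,\tilde w\in\RR$ and $u\in M$.
\end{definition}

This is the only property of (\ref{eq:ocp}) that the relaxation theorems use. It holds under standard assumptions.

\begin{lemma}[Orders one and two]\label{lem:order}
Let $b$ and $B$ be bounded and Lipschitz in $(t,y)$, and let $\Phi$ be Lipschitz in the supremum norm. Let $f$ be obtained by exact integration, or by the explicit Euler scheme with linear interpolation. The following holds with $L$ independent of $N$.
\begin{itemize}
\item[(a)] The problem has order one.
\item[(b)] Suppose also that $B$ is constant, that $D_yb$ exists and is Lipschitz in $(t,y)$, and that $\Phi(y)=g(y(1))+\Psi(Qy)$. Here, $g$ is Lipschitz, $\Psi$ is Lipschitz in the supremum norm, and $Q$ is a matrix with $QB=0$. Then the problem has order two.
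\end{itemize}
\end{lemma}

\proof
On each $T_n$ the right-hand side of the state equation is bounded and Lipschitz, uniformly in $u$. The usual error estimate for the Euler scheme therefore gives $|f(u)-J(\iota u)|\le Lh$. Now let $y,\tilde y$ be the trajectories of $w,\tilde w$, and put $\eta=\tilde w-w$ and $\xi=I\eta$.

(a) The function $t\mapsto B(t,y(t))$ is Lipschitz, with a constant independent of $w$. Integration by parts gives
$\int_0^tB(\tau,y)\eta\,d\tau=O(\|\xi\|_\infty)$.
The other terms in the integral equation for $\tilde y-y$ are $O\big(\int_0^t|\tilde y-y|\,d\tau\big)$. Gronwall's lemma yields $\|\tilde y-y\|_\infty=O(\|\xi\|_\infty)$, cf. \cite{sbd}.

(b) The function $\xi$ is $\Delta$-Lipschitz, and $\xi(0)=0$. Hence, if $|\xi(t)|=\theta$, then $t\ge\theta/\Delta$, and the integral of $\xi$ over $[t-\theta/\Delta,t]$ has norm at least $\theta^2/(2\Delta)$. This shows
\[
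\|\xi\|_\infty^2\le4\Delta\|I^2\eta\|_\infty .
\]
Put $z=\tilde y-y-B\xi$ and $A(t)=D_yb(t,y(t))$. Taylor's formula and (a) give
\[
\dot z=Az+AB\xi+O(\|\xi\|_\infty^2),\qquad z(0)=0.
\]
Since $A$ is Lipschitz, integration by parts shows $\int_0^tAB\xi\,d\tau=O(\|I^2\eta\|_\infty)$. By Gronwall's lemma, $\|z\|_\infty=O(\|I^2\eta\|_\infty)$. It remains to note that $\tilde y(1)-y(1)=z(1)+B\xi(1)$ and $Q(\tilde y-y)=Qz$.
\qed

\begin{remark}[Evolution equations]
Consider $\dot y=Ay+b(t,y)+B\varphi(u)$ in a Banach space, where $A$ generates a strongly continuous semigroup, $b$ and $\Phi$ are Lipschitz, and the columns of $B$ lie in the domain of $A$. With $f=J\circ\iota$, this problem has order one as well. Indeed, the proof of (a) applies because
\[
\int_0^te^{(t-\tau)A}B\eta(\tau)\,d\tau=B\xi(t)+\int_0^te^{(t-\tau)A}AB\xi(\tau)\,d\tau .
\]
\end{remark}

We compare the two families of lower level sets in two ways.

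\begin{definition}[$\eps$-equivalence, cf. \cite{flm}]\label{def:equiv}
The problems (\ref{eq:mpsc}) and (\ref{eq:rel}) are $\eps$-equivalent if there is a continuous $\rho:\RR\to M$ such that:
\begin{itemize}
\item[(i)] $J(\iota u)\le f(u)+\eps$ and $f(\rho w)\le J(w)+\eps$ for all $u\in M$ and $w\in\RR$;
\item[(ii)] there are homotopies from ${\rm id}_M$ to $\rho\circ\iota$ and from ${\rm id}_\RR$ to $\iota\circ\rho$, along which the objective never exceeds its initial value by more than $2\eps$.
\end{itemize}
\end{definition}

In this case, both $M^a\to\RR^{a+\eps}\to M^{a+2\eps}$ and $\RR^a\to M^{a+\eps}\to\RR^{a+2\eps}$ are homotopic to the inclusions, for every $a$.

\begin{definition}[Interleaving, cf. \cite{cdgo}]
An $\eps$-interleaving in degree $j$ consists of linear maps
\[
H_j(M^a)\to H_j(\RR^{a+\eps}),\qquad H_j(\RR^a)\to H_j(M^{a+\eps}),\qquad a\in\R,
\]
which commute with the maps induced by inclusions, and whose compositions in either order are induced by inclusions. The infimum of all such $\eps>0$ is denoted by $d_j$.
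\end{definition}

An $\eps$-equivalence gives $d_j\le\eps$ for all $j$. The maps in an interleaving need not come from $\iota$, so a lower bound for $d_j$ rules out other comparison maps as well.

We first round a single relaxed control.

\begin{lemma}[Rounding, cf. \cite{bg,sbd}]\label{lem:round}
For every $w\in\RR$ there is $u\in M$ with $\|\iota u-w\|_{-1}\le(m+1)\Delta h$.
\end{lemma}

\proof
Let $w_n\in K$ be the mean of $w$ over $T_n$. By the Shapley--Folkman lemma \cite{starr}, any $m+1$ points of $K$ can be replaced by $m+1$ points of $K$ with the same sum, at least one of which lies in $\varphi(U)$.

We append $w_1,w_2,\ldots,w_N$ successively to a list. Whenever $m+1$ entries lie outside $\varphi(U)$, we apply this replacement to them. After stage $n$, the list has the sum $w_1+\ldots+w_n$, and at most $m$ entries lie outside $\varphi(U)$. After stage $N$, we replace the remaining such entries by arbitrary points of $\varphi(U)$, and write the final list as $\varphi(u^1),\ldots,\varphi(u^N)$.

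Entries in $\varphi(U)$ are never changed. So at most $m$ of the first $n$ entries change after stage $n$, and $|I(\iota u-w)(nh)|\le m\Delta h$. Within one step, $I(\iota u-w)$ changes by at most $\Delta h$.
\qed

The next operation joins discrete controls in time. It passes from one control to another through the bi-active point $0\in U$.

\begin{definition}[Splice]
Let $v_1,\ldots,v_p\in M$, and let $\lambda_1,\ldots,\lambda_p\ge0$ have sum one. Divide $[0,1]$ into consecutive intervals $A_1,\ldots,A_p$ of lengths $\lambda_1,\ldots,\lambda_p$. Let $\theta_{i,n}$ be the fraction of $T_n$ covered by $A_i$. The splice $S=S(v_1,\ldots,v_p;\lambda)$ is given by
\[
S^n=\sum_{i=1}^p\max\{0,2\theta_{i,n}-1\}\,v_i^n,\qquad n=1,\ldots,N.
\]
\end{definition}

At most one coefficient in this sum is positive, and $U$ is star-shaped with respect to $0$. Hence $S\in M$. The splice depends continuously on $(v_1,\ldots,v_p,\lambda)$, and $S^n=v_i^n$ whenever $A_i$ covers $T_n$.

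\begin{lemma}[Splicing error]\label{lem:splice}
Let $w\in\RR$. Suppose that at most $q$ of the weights $\lambda_i$ are positive, and that $\|\iota v_i-w\|_{-1}\le\gamma$ for these indices. Then $\|\iota S-w\|_{-1}\le q(2\gamma+\Delta h)$.
\end{lemma}

\proof
Let $\hat w$ be equal to $\iota v_i$ on $A_i$. If $\lambda_i>0$, then the integral of $\iota v_i-w$ over any interval has norm at most $2\gamma$. Thus, $\|\hat w-w\|_{-1}\le2q\gamma$. The functions $\iota S$ and $\hat w$ differ on at most $q-1$ steps, and there by at most $\Delta$.
\qed

\section{Morse theory under mesh refinement}

The following example shows that a level shift cannot be avoided, and how the W-index is related to the level.

\begin{example}\label{ex:cube}
Let $k=1$, $\varphi(u)=(u_1,u_2,u_1^2,u_2^2)$, and
\[
f(u)=h\sum_{n=1}^N\left|u^n-\left(\tfrac12,\tfrac12\right)\right|^2 .
\]
A point is W-stationary if and only if each $u^n$ is one of $(\frac12,0)$, $(0,\frac12)$, $(0,0)$. All these $3^N$ points are nondegenerate. Those with $j$ bi-active steps have W-index $j$ and value $(1+jh)/4$. In particular, $M^a$ has $2^N$ components for $1/4\le a<(1+h)/4$. The relaxed objective is affine, so all sets $\RR^a$ are convex. \qed
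\end{example}

For the rest of this section, the problems (\ref{eq:mpsc}), (\ref{eq:rel}) have order $r$ with constant $L$. The letter $C$ stands for constants that depend only on $m$, $r$, $\Delta$ and $L$.

We begin by rounding families of controls. It will be essential that the error is linear in the number of parameters.

\begin{lemma}[Rounding with parameters]\label{lem:param}
Let $Z$ be a compact metric space of dimension at most $j$, and let $g:Z\to\RR$ be continuous. Then there is a continuous $G:Z\to M$ with
\[
\|\iota G(z)-g(z)\|_{-1}\le(j+1)(2m+5)\Delta h\quad\mbox{for all }z\in Z.
\]
\end{lemma}

\proof
By Lemma \ref{lem:round}, the open sets
\[
V_v=\{z\in Z\mid\|\iota v-g(z)\|_{-1}<(m+2)\Delta h\},\qquad v\in M,
\]
cover $Z$. Choose a finite open refinement in which no point belongs to more than $j+1$ members. Let its $i$-th member lie in $V_{v_i}$, and let $\lambda_1,\ldots,\lambda_p$ be a subordinate partition of unity. Lemma \ref{lem:splice} gives the assertion for $G(z)=S(v_1,\ldots,v_p;\lambda(z))$.
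\qed

\begin{theorem}[Relaxation in degree $j$]\label{thm:degree}
For problems of order $r$, we have
\[
d_j\le C(j+1)h\quad\mbox{for all }j\ge0\mbox{ and }N\ge1 .
\]
\end{theorem}

\proof
Put $\gamma=(j+2)(2m+5)\Delta h$ and $\eps=2rL(2\gamma+\Delta h)+Lh$. Let $Z$ be a finite CW-complex of dimension at most $j+1$, and let $g:Z\to\RR^a$ be continuous. Call a continuous $G:Z\to M$ a rounding of $g$ if $\|\iota G-g\|_{-1}\le\gamma$ on $Z$. Roundings exist by Lemma \ref{lem:param}. Any two roundings $G,G'$ are joined by the homotopy $S(G,G';s,1-s)$, $s\in[0,1]$. By Lemma \ref{lem:splice} and (\ref{eq:norms}), this homotopy stays in $M^{a+\eps}$.

We use two standard properties of singular homology. Every class in $H_j(\RR^a)$ has the form $g_*z$ with $z\in H_j(Z)$, where $Z$ is finite and $\dim Z\le j$. If $g_*z=0$, then $g$ extends to a map into $\RR^a$ on a finite complex $Z'\supset Z$ of dimension at most $j+1$, in which $z$ becomes zero.

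We set
\[
\psi(g_*z)=G_*z\in H_j(M^{a+\eps}),
\]
where $G$ is a rounding of $g$. The right-hand side does not depend on the rounding. If $g_*z=0$, we may take for $G$ the restriction of a rounding on $Z'$, which shows $G_*z=0$. Applied to disjoint unions, this proves that $\psi$ is well defined and linear. It commutes with the maps induced by inclusions.

The straight-line homotopy between $g$ and $\iota G$ stays in $\RR^{a+\eps}$, so $\iota_*\psi$ is induced by inclusion. Any continuous $G:Z\to M^a$ is a rounding of $\iota G$, so $\psi\iota_*$ is induced by inclusion as well. Thus, $\iota_*$ and $\psi$ form an $\eps$-interleaving.
\qed

For $u,\tilde u\in M$ let $c_f(u,\tilde u)$ be the infimum of all $a$ such that a path in $M^a$ joins $u$ and $\tilde u$. Define $c_J$ in the same way on $\RR$.

\begin{corollary}[Mountain pass]
For problems of order $r$ and all $u,\tilde u\in M$, we have $|c_f(u,\tilde u)-c_J(\iota u,\iota\tilde u)|\le Ch$.
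\end{corollary}

\proof
The mapping $\iota$ takes paths in $M^a$ to paths in $\RR^{a+Lh}$. Conversely, if $[\iota u]=[\iota\tilde u]$ in $H_0(\RR^a)$, then the map $\psi$ gives $[u]=[\tilde u]$ in $H_0(M^{a+Ch})$.
\qed

W-indices can be of order $N$, and there Theorem \ref{thm:degree} gives no information. To treat all degrees at once, we describe an initial part of a control by a limited number of moments. Divide $[0,1]$ into $\ell$ equal blocks $F_1,\ldots,F_\ell$, and put
\[
\Lambda_sw=\left(\int_{F_q\cap[0,s]}\tau^iw(\tau)\,d\tau\right)_{1\le q\le\ell,\ 0\le i<r}\in\R^{mr\ell}.
\]
This expression is linear in $w$ and continuous in $(s,w)\in[0,1]\times\RR$. Consequently,
\[
P=\{(s,\Lambda_sw)\mid s\in[0,1],\ w\in\RR\}
\]
is a compact set of dimension at most $mr\ell+1$.

\begin{lemma}[Reconstruction from moments]\label{lem:moments}
There is a continuous $\sigma:P\to\RR$ such that
\[
\big\|\chi_s\big(\sigma(s,\Lambda_sw)-w\big)\big\|_{-r}\le2\Delta\ell^{-r}\quad\mbox{for all }s\in[0,1],\ w\in\RR .
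\]
\end{lemma}

\proof
Let $\gamma=\Delta\ell^{-r}/(2r\ell)$. The open sets $\{(s,p)\in P\mid|\Lambda_sw-p|<\gamma\}$, $w\in\RR$, cover $P$. Take a finite subcover, given by $w_1,\ldots,w_\nu$, and a subordinate partition of unity $\lambda_1,\ldots,\lambda_\nu$. Put $\sigma=\sum_i\lambda_iw_i$. Since $\RR$ is convex and $\Lambda_s$ is linear, $\sigma$ maps into $\RR$, and $|\Lambda_s\sigma(s,p)-p|\le\gamma$ on $P$.

Thus, $\eta=\chi_s(\sigma(s,\Lambda_sw)-w)$ satisfies $|\eta|\le\Delta$, and its moments of degree less than $r$ over each block have norm at most $\gamma$. For $1\le i\le r$ we have
\[
I^i\eta(t)=\int_0^t\frac{(t-\tau)^{i-1}}{(i-1)!}\,\eta(\tau)\,d\tau .
\]
The kernel is a polynomial in $\tau$ of degree less than $r$, and the moduli of its coefficients add up to at most $2$. Hence, the blocks contained in $[0,t]$ contribute at most $2\ell\gamma$ in total. For $t=1$ there is no other contribution. For $i=r$, the incomplete last block contributes at most $\Delta\ell^{-r}$. Altogether, $\|\eta\|_{-r}\le\Delta\ell^{-r}+2r\ell\gamma=2\Delta\ell^{-r}$.
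\qed

We come to the main theorem. Its homotopy sweeps through the time interval. At time $s$, it discards the control on $[0,s]$ and rebuilds it from the moments of the original control. Since the rebuilding starts afresh for each $s$, the errors made at different stages do not add up.

\begin{theorem}[Topological relaxation]\label{thm:main}
If the problems (\ref{eq:mpsc}) and (\ref{eq:rel}) have order $r$, then they are $\eps$-equivalent with
\[
\eps=C\,h^{r/(r+1)} .
\]
The mapping $\rho$ and both homotopies can be chosen independently of $f$ and $J$.
\end{theorem}

\proof
Let $\ell=\lceil h^{-1/(r+1)}\rceil$, and take $\sigma$ from Lemma \ref{lem:moments}. Lemma \ref{lem:param} provides a continuous $G:P\to M$ with
\[
\|\iota G-\sigma\|_{-1}\le\gamma_1:=(mr\ell+2)(2m+5)\Delta h\quad\mbox{on }P.
\]
We define the continuous mappings
\[
\rho w=G(1,\Lambda_1w),\qquad \Theta(u,s)=S\big(G(s,\Lambda_s\iota u),\,u;\ s,\,1-s\big).
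\]
Then $\Theta(u,0)=u$ and $\Theta(u,1)=\rho\iota u$. Evaluating $G$ and $\sigma$ at $(s,\Lambda_s\iota u)$, we have
\[
\iota\Theta(u,s)-\iota u=\chi_s(\sigma-\iota u)+\chi_s(\iota G-\sigma)+e,
\]
where $|e|\le\Delta$ and $e$ vanishes outside a single step. Lemma \ref{lem:moments} and (\ref{eq:norms}) give
\begin{equation}\label{eq:track}
\|\iota\Theta(u,s)-\iota u\|_{-r}\le\gamma:=2\Delta\ell^{-r}+r\gamma_1+r\Delta h .
\end{equation}
The same two estimates at $s=1$ give
\begin{equation}\label{eq:rho}
\|\iota\rho w-w\|_{-r}\le\gamma\quad\mbox{for all }w\in\RR .
\end{equation}
By the choice of $\ell$, we have $\gamma\le Ch^{r/(r+1)}$. Definition \ref{def:order}, together with (\ref{eq:track}) and (\ref{eq:rho}), yields
\[
\begin{array}{rcl}
J(\iota u)&\le&f(u)+Lh,\\
f(\rho w)&\le&J(w)+L\gamma+Lh,\\
f(\Theta(u,s))&\le&f(u)+L\gamma+2Lh,\\
J((1-s)w+s\,\iota\rho w)&\le&J(w)+L\gamma .
\end{array}
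\]
So Definition \ref{def:equiv} holds with $\eps=L(\gamma+h)$.
\qed

\begin{remark}[Other constraints]
The same maps serve all functionals of order $r$ simultaneously. Therefore, Theorem \ref{thm:main} also applies to sets described by several inequalities of order $r$, provided that all right-hand sides are shifted. Of the set $U$ we have used only that it is compact and star-shaped with respect to $0$. For binary controls the conclusion fails, since $M$ is then disconnected, whereas $\RR$ is convex.
\end{remark}

Let us translate these results into statements on W-stationary points. The set $M$ is compact and contractible. The linear independence constraint qualification for MPSC holds everywhere on $M$, because the active constraints involve distinct coordinates. Suppose that $f\in C^2$, and that all W-stationary points are nondegenerate in the sense of \cite{shikhman} and have pairwise different values. The deformation and cell-attachment theorems of \cite{shikhman} state the following. If $[a,a']$ contains no W-stationary value, then $M^a$ is a strong deformation retract of $M^{a'}$. If it contains exactly one, in its interior and with W-index $j$, then $M^{a'}$ is homotopy-equivalent to $M^a$ with a $j$-cell attached.

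Each attachment either creates a class in degree $j$ or kills a class in degree $j-1$. The standard persistence pairing \cite{barannikov,cdgo} thus divides all W-stationary points, except the global minimizer, into pairs $(u,u')$ with W-indices $j$ and $j+1$ and with $f(u)<f(u')$. We call these $j$-pairs, and $f(u')-f(u)$ their gap. For $j=0$, the gap is the barrier that separates the local minimizer $u$ from a better one.

For the relaxed problem we use its persistence diagram in degree $j$. Its points $(a,a')$, called bars, record the levels at which classes appear and disappear. The diagram is defined if $H_j(\RR^a)\to H_j(\RR^{a'})$ has finite rank for all $a<a'$, which we verify below. The stability theorem \cite{cdgo} says that an $\eps$-interleaving of two families with this property yields a partial matching of their diagrams. Matched endpoints differ by at most $\eps$, and unmatched bars have length at most $2\eps$.

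\begin{theorem}[W-stationary points]\label{thm:pairs}
Let the problems have order $r$, let $f\in C^2$, and let all W-stationary points be nondegenerate with pairwise different values. Put
\[
\eps_j=C\min\big\{(j+1)h,\ h^{r/(r+1)}\big\}.
\]
\begin{itemize}
\item[(a)] There is a partial matching between the $j$-pairs and the finite bars of the relaxed problem in degree $j$. Matched levels differ by at most $\eps_j$. Every pair with gap greater than $2\eps_j$, and every finite bar of length greater than $2\eps_j$, is matched.
\item[(b)] For $j\ge1$, the gap of every $j$-pair is at most $C\big(j^{-r}+h^{r/(r+1)}\big)$.
\item[(c)] Fix $J$, $L$ and $\theta>0$. Then the total number of pairs with gap at least $\theta$ stays bounded as $h\to0$. So does the number of bi-active switching constraints at each point of such a pair.
\end{itemize}
\end{theorem}

\proof
Fix $\ell$ and put $\kappa=2L\Delta\ell^{-r}$. By Lemma \ref{lem:moments}, the inclusion $\RR^a\subset\RR^{a+2\kappa}$ is homotopic along straight lines to $w\mapsto\sigma(1,\Lambda_1w)$. The compact convex set $\Lambda_1\RR$ can be triangulated and has dimension at most $mr\ell$. Its compact subset $\Lambda_1\RR^a$ lies in the relatively open set where $J(\sigma(1,\cdot))<a+2\kappa$. A sufficiently fine subdivision has a subcomplex between these two sets. Hence, up to homotopy, the inclusion factors through a finite complex of dimension at most $mr\ell$.

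As $\ell$ is arbitrary, all maps $H_j(\RR^a)\to H_j(\RR^{a'})$ with $a<a'$ have finite rank. Part (a) now follows from Theorems \ref{thm:degree} and \ref{thm:main} and the stability theorem.

For $j>mr$ choose $\ell=\lceil j/(mr)\rceil-1$. Then $mr\ell<j$ and $\ell\ge j/(2mr)$. The factorization shows that all relaxed bars in degree $j$ have length at most $2\kappa\le Cj^{-r}$. For $1\le j\le mr$, their length is at most $\max J-\min J\le rL\Delta$. Together with (a), this gives (b).

For small $h$, part (b) bounds the W-indices in pairs with gap at least $\theta$. The number of bi-active constraints does not exceed the W-index. By (a), these pairs are matched injectively with relaxed bars of length at least $\theta/2$, in finitely many degrees. There are only finitely many such bars, because $J$ is bounded and the ranks above are finite. This proves (c).
\qed

\section{Sharpness of the rates}

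From now on $k=1$ and $\varphi(u)=(u_1,u_2,u_1^2,u_2^2)$. Thus, $U$ is a cross with the four tips $(\pm1,0)$ and $(0,\pm1)$. Our examples charge for controls that are not at a tip, by means of
\[
\mu(w)=\int_0^1(1-w_3-w_4)\,dt\ge0,\qquad \mu(\iota u)=h\sum_{n=1}^N\big(1-|u^n|^2\big).
\]
Let $X_j\subset M$ consist of those $u$ for which at most $j$ of the values $u^n$ are not tips. This is a polyhedron of dimension at most $j$. We push controls towards the tips by the homotopy
\[
(\pi_su)^n=\frac{(1+s)\,u^n}{\max\{1,(1+s)|u^n|\}},\qquad s\in[0,1],
\]
which starts at the identity and stays in $M$.

\begin{lemma}[Cost of dimension]\label{lem:push}
For all $u\in M$ and $s\in[0,1]$ we have $\mu(\iota\pi_su)\le\mu(\iota u)$ and
\[
h\sum_n|(\pi_su)^n-u^n|\le\mu(\iota u),\qquad
h\sum_n\big(|(\pi_su)^n|^2-|u^n|^2\big)\le\mu(\iota u).
\]
If $\mu(\iota u)<3jh/4$, then $\pi_1u\in X_{j-1}$.
\end{lemma}

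\proof
Each $u^n$ moves outwards along its ray by at most $1-|u^n|\le1-|u^n|^2$, and its norm stays at most one. This gives the inequalities. If $(\pi_1u)^n$ is not a tip, then $|u^n|<1/2$. Such a step contributes more than $3h/4$ to $\mu(\iota u)$.
\qed

Let $O\subset\R^3$ be the open unit ball with center $(2,0,0)$, and put
\[
Y=\R^3\setminus\bigcup_{i\in\mathbb Z}4^iO .
\]
The removed balls are pairwise disjoint, and $0\in Y$. We steer a point $x(t)\in\R^3$, starting at rest in the origin, by
\[
x^{(r)}=\big(u_1,\ u_2,\ u_1^2-u_2^2\big).
\]
It should stay in $Y$ and return to the origin. Penalizing both requirements, we obtain
\begin{equation}\label{eq:obst}
J(w)=\mu(w)+\max_{t\in[0,1]}\dist(x(t),Y)+|x(1)|,\qquad f=J\circ\iota,
\end{equation}
where $x=I^r(w_1,w_2,w_3-w_4)$. This problem has order $r$ with $L=5$, and $J$ does not depend on $h$.

\begin{theorem}[Sharpness]\label{thm:sharp}
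For every $r\ge1$ there is $c>0$ such that problem (\ref{eq:obst}) satisfies
\[
d_j\ge c\,\min\{jh,\ j^{-r}\}\quad\mbox{for all }j\ge1\mbox{ and }N\ge1 .
\]
Consequently, $d_j$ has the exact order $jh$ for $1\le j\le h^{-1/(r+1)}$, and $\sup_jd_j$ has the exact order $h^{r/(r+1)}$.
\end{theorem}

\proof
{\bf Step 1: a torus of relaxed minimizers.}
The polygon from $0$ via $(0,1,0)$ to $p=(2,1,0)$ lies in $Y$, and so does the sphere $\partial O$, which contains $p$. Take a smooth map $[0,1]^2\to\partial O$ of degree one which sends a neighborhood of the boundary of the square to $p$. We regard it as a family of loops at $p$, parametrized by a circle $\mathbb T$. Precede each loop by the polygon and follow it by the reversed polygon, pausing at the corners. This gives a smooth map
\[
\beta:\mathbb T\times[0,1]\to\R^3
\]
with values in $Y$, which vanishes for times near $0$ and near $1$. By the Hurewicz theorem, it represents a generator of the first homology of the loop space of $\R^3\setminus\{(2,0,0)\}$, based at $0$.

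Let $\zeta$ be the largest integer power of $4$ with $\zeta j^r\|\partial_t^r\beta\|_\infty\le1/4$. Then $\zeta\ge c_1j^{-r}$, where $c_1>0$ depends only on $r$. For $\theta\in\mathbb T^j$ define
\[
x_\theta(t)=\zeta\,\beta(\theta_i,\ jt-i+1)\quad\mbox{for }t\in\left[\tfrac{i-1}{j},\tfrac ij\right],\quad i=1,\ldots,j .
\]
This curve is smooth, starts at rest in $0$, and ends in $0$. It stays in $\zeta Y=Y$. Its derivative $v=x_\theta^{(r)}$ satisfies $|v|\le1/4$.

The images of the four tips under $\varphi$ have the convex hull
\[
\{w\in\R^4\mid w_3+w_4=1,\ |w_1|\le w_3,\ |w_2|\le w_4\}.
\]
Therefore, $w_\theta=\big(v_1,v_2,\frac{1+v_3}2,\frac{1-v_3}2\big)$ is a relaxed control. Its trajectory is $x_\theta$, and $J(w_\theta)=0$. We have obtained a continuous map $\mathbb T^j\to\RR^0$. Let $\alpha\in H_j(\RR^0)$ be the image of the fundamental class.

\medskip\noindent
{\bf Step 2: the class $\alpha$ survives at all levels $0\le a<\zeta$.}
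The point $z=(2\zeta,0,0)$ has distance $\zeta$ from $Y$. Hence, the trajectory of any $w\in\RR^a$ avoids $z$. Since $|x(1)|<\zeta$, so does the segment from $x(1)$ to $0$. Closing the trajectory by this segment defines a continuous map from $\RR^a$ to the loop space
\[
\Omega(\R^3\setminus\{z\})\simeq\Omega S^2 .
\]
On our torus, this map is homotopic to the concatenation of $j$ copies of the family $\zeta\beta$. So it takes $\alpha$ to the $j$-th Pontryagin power of a generator of $H_1(\Omega S^2)$. By the theorem of Bott and Samelson \cite{bs}, the Pontryagin algebra $H_*(\Omega S^2)$ is the free associative algebra on this generator. The power is therefore nonzero, and the image of $\alpha$ in $H_j(\RR^a)$ is nonzero as well.

\medskip\noindent
{\bf Step 3: no such class exists on the mesh.}
Let $0<\eps<3jh/4$ and $u\in M^\eps$. All terms in (\ref{eq:obst}) are nonnegative, so $\mu(\iota u)\le\eps$. By Lemma \ref{lem:push}, replacing $u$ by $\pi_su$ changes $x^{(r)}$ by at most $2\eps$ in $L^1$. It thus changes $x$ by at most $2\eps$ uniformly, and it does not increase $\mu$. We obtain
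\[
f(\pi_su)\le5\eps\quad\mbox{for all }s\in[0,1],\qquad \pi_1u\in X_{j-1}.
\]
Hence, up to homotopy, the inclusion $M^\eps\subset M^{6\eps}$ factors through $X_{j-1}\cap\{f<6\eps\}$. This is an open subset of a polyhedron of dimension less than $j$, and it has no homology in degree $j$. The map $H_j(M^\eps)\to H_j(M^{6\eps})$ is therefore zero.

\medskip\noindent
{\bf Step 4: conclusion.}
Given an $\eps$-interleaving in degree $j$, the composition
\[
H_j(\RR^0)\to H_j(M^\eps)\to H_j(M^{6\eps})\to H_j(\RR^{7\eps})
\]
is induced by inclusion. If $\eps<3jh/4$, then it vanishes by Step 3, and Step 2 forces $7\eps\ge\zeta$. Thus,
\[
d_j\ge\min\{3jh/4,\ c_1j^{-r}/7\}.
\]
The choice $j=\lceil h^{-1/(r+1)}\rceil$ gives the lower bound for the supremum. The matching upper bounds come from Theorems \ref{thm:degree} and \ref{thm:main}.
\qed

For a given degree $j$, the proof uses only one ball, whose radius is of order $j^{-r}$. The other balls serve to make one problem work for all $j$. Moreover, replacing $f$ by a function within $O(h)$ changes every $d_j$ by $O(h)$. So the exponent $r/(r+1)$ is also attained by the Euler discretization, and by smooth functions $f$.

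For $r=1$ we obtain the price of continuity in rounding. It should be compared with the error $O(h)$ in Lemma \ref{lem:round}.

\begin{corollary}[Continuous rounding]\label{cor:round}
Let $k=1$ and $\varphi(u)=(u_1,u_2,u_1^2,u_2^2)$. As $h\to0$, the infimum of
\[
\sup_{w\in\RR}\|\iota\rho w-w\|_{-1}
\]
over all continuous $\rho:\RR\to M$ has the exact order $\sqrt h$.
\end{corollary}

\proof
The upper bound is (\ref{eq:rho}) with $r=1$. Conversely, let $\rho$ have error $\gamma$. By Lemma \ref{lem:splice}, the image under $\iota$ of the homotopy $S(\rho\iota u,u;s,1-s)$ stays within $2(2\gamma+\Delta h)$ of $\iota u$. Together with the straight-line homotopy in $\RR$, it gives an $O(\gamma+h)$-equivalence for (\ref{eq:obst}) with $r=1$. Now apply Theorem \ref{thm:sharp}.
\qed

Our last result shows that first order fails even without state constraints. Consider the linear-quadratic problem with a scalar state
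\begin{equation}\label{eq:lq}
\min\ \int_0^1\Big(2(1-u_1^2-u_2^2)-y\,(u_1-u_2)\Big)dt
\quad\mbox{s.t.}\quad\dot y=u_1+u_2,\ \ y(0)=0,
\end{equation}
and $u(t)\in U$. It has order one by Lemma \ref{lem:order}, after the data are cut off outside the reachable set. With $f=J\circ\iota$, the corresponding MPSC has a quadratic objective. The first two steps of the following proof adapt the classical use of perfect splines and Borsuk's theorem in the theory of widths, see \cite{pinkus}.

\begin{theorem}[A quadratic MPSC]\label{thm:qp}
For (\ref{eq:lq}) with $f=J\circ\iota$, the discrete and the relaxed problem are not $\eps$-equivalent if $\eps\le h^{2/3}/120$.
\end{theorem}

\proof
Put $j=\lceil h^{-1/3}\rceil$, $\delta=1/(2j+1)$, $a=-\delta/2$, and $\gamma=h^{2/3}/60$. Since $\delta\ge h^{1/3}/5$, we have
\begin{equation}\label{eq:gamma}
\gamma<\delta^2/2,\qquad 2\gamma<3jh/4 .
\end{equation}
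For $w\in\RR$ let $y=I(w_1+w_2)$ and $A(w)=\int_0^1|y|\,dt$. On $K$ we have $|w_1|+|w_2|\le1$. Hence, $y$ is $1$-Lipschitz, and
\begin{equation}\label{eq:JA}
J(w)\ge2\mu(w)-A(w).
\end{equation}

\noindent
{\bf Step 1: a map to a sphere.}
Let $t_0=\delta$ and $t_i=2i\delta$ for $i=1,\ldots,j$. The distance to the set $\{0,t_1,\ldots,t_j\}$ has integral $\delta/2$ over $[0,1]$. Therefore,
\begin{equation}\label{eq:nodes}
A(w)\le\delta/2+\max_{1\le i\le j}|y(t_i)| .
\end{equation}
Adding the node $t_0$ lowers this integral to $(\delta-\delta^2)/2$. So the vector $E(w)=(y(t_0),\ldots,y(t_j))$ does not vanish on
\[
\mathcal G=\{w\in\RR\mid A(w)>(\delta-\delta^2)/2\}.
\]
Thus, $e=E/\|E\|_\infty$ maps $\mathcal G$ continuously to the $j$-sphere $\Sigma=\partial[-1,1]^{j+1}$. By (\ref{eq:gamma}) and (\ref{eq:JA}), we have $\RR^{a+\gamma}\subset\mathcal G$.

\medskip\noindent
{\bf Step 2: an essential sphere in $\RR^a$.}
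Let $z=(z_0,\ldots,z_j)$ satisfy $\sum_i|z_i|=1$. Define $y$ by $y(0)=0$ and by the slopes $\sign z_i$ on consecutive intervals of lengths $|z_i|$. This function has finitely many zeros. The control
\[
u=\tfrac12\big(\dot y+\sign y,\ \dot y-\sign y\big)
\]
is at a tip almost everywhere, and it depends continuously on $z$ in $L^1$. The relaxed control $g(z)=\varphi(u)$ has the trajectory $y$, and $J(g(z))=-A(g(z))$.

On an interval of length $l$, the modulus of an affine function with slope $\pm1$ has integral at least $l^2/4$. The integral equals $l^2/2$ if the function starts at zero. With the Cauchy--Schwarz inequality, this gives
\[
A(g(z))\ge\frac{z_0^2}2+\sum_{i=1}^j\frac{z_i^2}4\ge\frac1{2+4j}=\frac\delta2 .
\]
Hence, $g$ maps a $j$-sphere into $\RR^a$. The map $e\circ g$ is odd, so by Borsuk's theorem it is not null-homotopic.

\medskip\noindent
{\bf Step 3: the map $e\circ\iota$ is null-homotopic on $M^{a+\gamma}$.}
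Let $u\in M^{a+\gamma}$. By Lemma \ref{lem:push}, replacing $u$ by $\pi_su$ moves the trajectory by at most $\mu(\iota u)$. Together with (\ref{eq:JA}), this yields
\begin{equation}\label{eq:pushA}
A(\iota\pi_su)\ge A(\iota u)-\mu(\iota u)\ge\delta/2-\gamma+\mu(\iota u).
\end{equation}
In particular, $\iota\pi_su\in\mathcal G$, so $e\circ\iota$ is homotopic to $e\circ\iota\circ\pi_1$. It suffices to show that the latter misses a point of
\[
V=\{1\}\times(-\gamma,\gamma)^j\subset\Sigma .
\]
Suppose that $e(\iota\pi_1u)\in V$. Since $\|E\|_\infty\le1$, the trajectory of $\pi_1u$ satisfies $|y(t_i)|<\gamma$ for $i=1,\ldots,j$. Then (\ref{eq:nodes}) and (\ref{eq:pushA}) imply $\mu(\iota u)\le2\gamma$. By (\ref{eq:gamma}) and Lemma \ref{lem:push}, we get $\pi_1u\in X_{j-1}$.

The vector $E(\iota u)$ is linear in $u$. Therefore, $E(\iota X_{j-1})$ lies in finitely many linear subspaces of $\R^{j+1}$ of dimension at most $j$. These cannot cover $V$, which proves the claim.

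\medskip
Finally, suppose that an $\eps$-equivalence with $2\eps\le\gamma$ exists. Then $\rho\circ g$ maps into $M^{a+\gamma}$, and $\iota\circ\rho\circ g$ is homotopic to $g$ within $\RR^{a+\gamma}\subset\mathcal G$. By Step 3, $e\circ g$ is null-homotopic. This contradicts Step 2.
\qed

Two questions remain open. For problems (\ref{eq:ocp}) with smooth data and only integral and terminal costs, Theorems \ref{thm:main} and \ref{thm:qp} place the best exponent for $\eps$-equivalence between $1/2$ and $2/3$. For problems of order $r$ and degrees $j$ above $h^{-1/(r+1)}$, our results place the worst case of $d_j$ between the orders $j^{-r}$ and $h^{r/(r+1)}$.

\end{document}
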